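\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vv}{{\bm v}}
\newcommand{\ve}{{\bm e}}
\newcommand{\norm}[1]{\|{#1}\|_2}
\newcommand{\Poly}{\operatorname{Poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}


\begin{document}
\title[A short hardness proof for Fourier phase retrieval]{A short proof that Fourier phase retrieval has no linear algorithm unless $\mathcal P=\mathcal{NP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Fourier phase retrieval, a signal $\vx\in\C^N$ is to be found from the modulus of its Fourier transform. Huang and Xu proved that, even when $x(0)$ is given, no algorithm reaches precision $\epsilon$ in $\Poly(N)\log(1/\epsilon)$ steps unless $\mathcal P=\mathcal{NP}$. We give a short proof of their theorem. We encode the Subset Product problem so that every signal matching the data has integer entries. It then suffices to run the algorithm once, to precision $1/4$, and round. The same construction shows that a constant relative precision is also out of reach.
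\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
We identify a signal $\vx=(x(0),\ldots,x(N-1))\in\C^N$ with the polynomial $X(z):=\sum_{k=0}^{N-1}x(k)z^k$, so that its Fourier transform is $\widehat{\vx}(\omega)=X(e^{-i\omega})$. The data in Fourier phase retrieval are the intensities
\begin{equation}\label{eq:auto}
|\widehat{\vx}(\omega)|^2=\sum_{|k|<N}r(k)e^{-i\omega k},
\qquad r(k):=\sum_{l}\overline{x(l)}\,x(l+k),
\end{equation}
where entries with indices outside $\{0,\ldots,N-1\}$ are zero. Thus two signals have the same intensities exactly when they have the same autocorrelation $r$.

The intensities and the first entry $x(0)$ together determine almost every signal \cite{BP15,BP18}. Nevertheless, Huang and Xu \cite{HX} showed that no linearly convergent algorithm computes a signal from these data in general, unless $\mathcal P=\mathcal{NP}$. Their proof requires a quantitative analysis of approximate solutions. This paper addresses the following question:

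{\em Can the hardness of Fourier phase retrieval be read off from its exact solutions alone?}

\subsection{Fourier phase retrieval}
On the side of uniqueness, it is classical that signals with equal intensities are related by reflecting zeros of $X$ in the unit circle. Beinert and Plonka \cite{BP15} give a full description, and \cite{BBE} is a survey. On the side of algorithms, the methods of Gerchberg and Saxton \cite{GS} and of Fienup \cite{Fienup} are widely used but have no general recovery guarantee. The minimum phase solution can be computed efficiently \cite{HES}, but it need not have the prescribed first entry.

On the side of hardness, the closest work is that of Huang and Xu \cite{HX}; our comparisons and statement numbers refer to its arXiv version. They encode the integers $u_j$ of a Product Partition instance as zero pairs $(-u_j,-1/u_j)$, and use $x(0)$ to prescribe the product of the chosen zeros. We keep both ideas. Dennunzio, Formenti and Margara \cite[Corollary 3.9]{DFM} used Subset Product to show that it is NP-complete to decide whether $\prod_j(z+u_j)$ has a factor in $\Z[z]$ with a given constant term. Our encoding is the analogue of theirs for polynomials with a given modulus on the circle. For other measurement models, hardness has been derived from Subset Sum \cite{FMNW} and from Partition \cite{PS}.

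\subsection{Our contributions}
We work with the problem as it is posed in \cite{HX}.
\begin{enumerate}
\item[] {\bf Fourier phase retrieval}: Given $R(\omega)\ge0$ on $[0,2\pi)$ and $b\in\C$, find
\begin{equation}\label{eq:pr}
\vx\in\mathop{\rm argmin}_{\vy\in\C^N}\ \ell(|\widehat{\vy}|,R)\quad{\rm s.t.}\quad y(0)=b.
\end{equation}
The loss $\ell\ge0$ is arbitrary, except that it vanishes precisely when $|\widehat{\vy}|^2=R$.
\end{enumerate}
We call $\vx$ an {\em exact solution} if $|\widehat{\vx}|^2=R$ and $x(0)=b$. If an exact solution exists, then the minimum in \eqref{eq:pr} is zero, so every solution of \eqref{eq:pr} is exact. The function $R$ may be supplied through its coefficients $r(k)$ or, as in \cite{HX}, through $r(N-1)$ and its zero pairs. Our proof covers both formats.

Let $\mathcal A$ be an iterative algorithm whose steps take polynomial time, so that its $m$-th iterate $\vx_m$ is produced in time polynomial in $m$ and the binary length of the input. Following \cite{HX}, we call $\mathcal A$ a {\em linear algorithm} if, on each input, there is a solution $\vx$ of \eqref{eq:pr} such that for all $\epsilon\in(0,1)$,
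\[
\norm{\vx_m-\vx}\le\epsilon\qquad\text{whenever}\quad m\ge\Poly(N)\log(1/\epsilon).
\]
Here $\Poly$ is a polynomial depending only on $\mathcal A$. We give a new proof of the following result.

\begin{theorem}[{Huang and Xu \cite[Theorem 1.1]{HX}}]\label{th:main}
Fourier phase retrieval admits no linear algorithm unless $\mathcal P=\mathcal{NP}$.
\end{theorem}

The proof in \cite{HX} infers the zeros of a solution from an approximation with error $(\max_j u_j)^{-2N}$. This requires upper and lower bounds for the approximating transform at every candidate zero. It also requires a recursion, with up to $\lceil N/2\rceil$ calls to $\mathcal A$, to handle repeated values among the $u_j$.

Our contribution is to choose the data so that {\em every} exact solution is an integer vector. The two integer polynomials $u+z$ and $1+uz$ have the same modulus on the unit circle, and exchanging them switches the constant term between $u$ and $1$. Reflecting zeros therefore preserves integrality, while $x(0)$ runs through the subset products of the $u_j$. One call to $\mathcal A$ and a rounding then replace both the estimates and the recursion. We use no result of \cite{HX}, and we do not need the NP-completeness of Product Partition.

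\begin{remark}\label{rem:rate}
The proof uses only that $\mathcal A$ reaches precision $1/4$ in polynomial time. Hence it also covers the running time $\Poly(N\log(1/\epsilon))$ of \cite[Remark 1.2]{HX}, as well as sublinear convergence with running time $\Poly(N,1/\epsilon)$. The sublinear case was left open in \cite[Section 4]{HX}.
\end{remark}

\subsection{Organization}
Section 2 lists the signals that have our chosen Fourier magnitude and recalls the Subset Product problem. Section 3 proves Theorem \ref{th:main}. Section 4, which is not needed for that proof, extends the result to relative precision and mentions open problems.

\section{Preliminaries}

\subsection{Characterization of the ambiguities}
Fix integers $u_1,\ldots,u_n\ge2$, not necessarily distinct. For $\Gamma\subset\{1,\ldots,n\}$ put
\[
P_\Gamma(z):=\prod_{j\in\Gamma}(u_j+z)\prod_{j\notin\Gamma}(1+u_jz).
\]
This polynomial has integer coefficients, and $P_\Gamma(0)=\prod_{j\in\Gamma}u_j$. The next lemma is a special case of the classical description of ambiguities (see \cite[Theorem 2.4]{BP15}). We prove it directly.

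\begin{lemma}\label{le:flip}
A polynomial $X\in\C[z]$ of degree at most $n$ satisfies
\begin{equation}\label{eq:mod}
|X(z)|=\prod_{j=1}^n|1+u_jz|\qquad\text{for all }|z|=1
\end{equation}
if and only if $X=cP_\Gamma$ for some $\Gamma\subset\{1,\ldots,n\}$ and some $c\in\C$ with $|c|=1$.
\end{lemma}

\begin{proof}
For $|z|=1$ we have
\begin{equation}\label{eq:flip}
|u_j+z|=|u_j+\bar z|=|1+u_jz|\neq0,
\end{equation}
so each such $cP_\Gamma$ satisfies \eqref{eq:mod}. We prove the converse by induction on $n$, the case $n=0$ being trivial. Squaring \eqref{eq:mod} gives
\[
X(z)\,\overline{X(1/\bar z)}=\prod_{j=1}^n(1+u_jz)(1+u_j/z)
\]
on the unit circle. Both sides are Laurent polynomials in $z$, so they agree for all $z\ne0$. Taking $z=-u_n$ shows that $X(-u_n)=0$ or $X(-1/u_n)=0$. Thus $X=(u_n+z)Y$ or $X=(1+u_nz)Y$ for a polynomial $Y$ of degree at most $n-1$. In both cases \eqref{eq:flip} gives $|Y(z)|=\prod_{j<n}|1+u_jz|$ on the unit circle, and the induction hypothesis applies to $Y$.
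\end{proof}

\subsection{Complexity theory and the Subset Product problem}
The only fact we need from complexity theory is that the following problem, with input written in binary, is NP-complete \cite[Problem SP14]{GJ}.
\begin{enumerate}
\item[] {\bf Subset Product}: Given integers $u_1,\ldots,u_n\ge2$ and $b\ge1$, decide whether $\prod_{j\in\Gamma}u_j=b$ for some $\Gamma\subset\{1,\ldots,n\}$.
\end{enumerate}
We recall the short reduction, which \cite{GJ} attributes to Yao. The NP-complete problem Exact Cover by 3-Sets \cite[Problem SP2]{GJ} asks whether a family of three-element subsets $A_j$ of a finite set $E$ contains an {\em exact cover}, that is, a subfamily that partitions $E$. Assign distinct primes $p_a$ to the points $a\in E$, and put
\begin{equation}\label{eq:primes}
u_j:=\prod_{a\in A_j}p_a,\qquad b:=\prod_{a\in E}p_a.
\end{equation}
This can be done in polynomial time, because the $t$-th prime is $O(t\log t)$. By unique factorization, $\prod_{j\in\Gamma}u_j=b$ if and only if $(A_j)_{j\in\Gamma}$ is an exact cover, whatever the sizes of the sets $A_j$.

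\section{Proof of Theorem \ref{th:main}}

The idea is to use the target of a Subset Product instance as the first entry of the signal.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\mathcal A$ be a linear algorithm, and let $u_1,\ldots,u_n,b$ be an instance of Subset Product. Consider the phase retrieval instance
\begin{equation}\label{eq:inst}
N:=n+1,\qquad R(\omega):=\prod_{j=1}^n|1+u_je^{-i\omega}|^2,\qquad x(0)=b.
\end{equation}
The coefficients $r(k)$ of $R$ are those of $\prod_j(1+u_jz)(1+u_j/z)$. They are nonnegative integers with sum $\prod_j(1+u_j)^2$, so multiplying the factors one at a time computes them in polynomial time. The zero pairs are $(-u_j,-1/u_j)$.

By Lemma \ref{le:flip}, $|\widehat{\vx}|^2=R$ if and only if $X=cP_\Gamma$ for some $\Gamma$ and some $|c|=1$. In that case $x(0)=c\prod_{j\in\Gamma}u_j$, which equals the positive number $b$ if and only if $c=1$ and $\prod_{j\in\Gamma}u_j=b$. Hence
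\begin{equation}\label{eq:key}
\{\text{exact solutions of \eqref{eq:inst}}\}
=\Big\{P_\Gamma:\ \prod_{j\in\Gamma}u_j=b\Big\}\subset\Z^N.
\end{equation}

Run $\mathcal A$ on \eqref{eq:inst} for $m:=\lceil\Poly(N)\log4\rceil$ steps. Round the real part of each entry of $\vx_m$ to a nearest integer, obtaining $\vy\in\Z^N$. Answer ``yes'' if $y(0)=b$ and the autocorrelation of $\vy$ equals $r$, and ``no'' otherwise. This takes polynomial time.\footnote{If $\mathcal A$ is guaranteed to work only on inputs that have an exact solution, we stop it at its time bound and answer ``no'' if it has not returned a vector.}

If the answer is ``yes'', then $\vy$ is an exact solution by \eqref{eq:auto}, so the Subset Product instance is solvable by \eqref{eq:key}. Conversely, suppose that the instance is solvable. Then an exact solution exists by \eqref{eq:key}, so the solution $\vx$ approached by $\mathcal A$ is exact. By \eqref{eq:key} again, $\vx\in\Z^N$. Since $\norm{\vx_m-\vx}\le1/4$, rounding gives $\vy=\vx$, and the answer is ``yes''.

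Thus Subset Product is decided in polynomial time, and $\mathcal P=\mathcal{NP}$.
\end{proof}

\section{Discussions}

We have derived the theorem of Huang and Xu from the single identity \eqref{eq:key}. The signals in \eqref{eq:key} are large, so one may ask whether Remark \ref{rem:rate} depends on measuring the error in absolute terms. Combining \eqref{eq:key} with the standard technique of self-reduction shows that it does not.

\begin{proposition}\label{pr:rel}
Suppose that a polynomial time algorithm, given any integer data $(r,b)$ that have an exact solution, returns a vector $\vv$ with $\norm{\vv-\vx}\le\frac12\norm{\vx}$ for some exact solution $\vx$. Then $\mathcal P=\mathcal{NP}$.
\end{proposition}

\begin{proof}
Let $A_1,\ldots,A_{n-1}\subset E$ be a solvable instance of Exact Cover by 3-Sets, with $|E|=3q>0$. Add a new point $*$ to $E$ and to $A_1$, and add the set $A_n:=\{*\}$. The enlarged family has an exact cover. Each of its exact covers either uses $A_1\cup\{*\}$ and has $q$ members, or uses $A_n$ and has $q+1$ members. Removing $*$ yields an exact cover of the original family, which uses $A_1$ in the first case and avoids it in the second.

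Encode the enlarged family by \eqref{eq:primes}, using the smallest primes above $10n$, and run the algorithm on \eqref{eq:inst}. By \eqref{eq:key}, the signal $\vx$ that it approximates is $P_\Gamma$ for an exact cover $\Gamma$. With $U:=u_1\cdots u_n$, we have
\[
P_\Gamma(z)/U=\prod_{j\in\Gamma}(1+z/u_j)\prod_{j\notin\Gamma}(z+1/u_j).
\]
This is $z^{n-|\Gamma|}$ plus a polynomial whose coefficients are nonnegative and sum to $\prod_j(1+1/u_j)-1\le e^{1/10}-1<1/9$. Let $\ve$ be the standard basis vector with index $n-|\Gamma|$. Then $\norm{\vx/U-\ve}\le1/9$, and so
\[
\norm{\vv/U-\ve}\le\frac12\cdot\frac{10}9+\frac19=\frac23<\frac{\sqrt2}2.
\]
Distinct basis vectors are at distance $\sqrt2$, so $\ve$ is the unique one nearest to $\vv/U$. We can therefore compute $|\Gamma|$.

Now return to the original family. If $|\Gamma|=q$, select $A_1$, delete its points from $E$, and discard all sets that meet it. Otherwise discard $A_1$. The remaining instance is solvable and has fewer sets, so at most $n-1$ rounds produce an exact cover. On an arbitrary instance, we run this procedure within its polynomial time bound and answer ``yes'' exactly when the selected sets partition the original set $E$. This decides Exact Cover by 3-Sets in polynomial time.
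\end{proof}

Theorem \ref{th:main} and Proposition \ref{pr:rel} are worst-case statements about the distance to a solution. They do not address typical signals, or algorithms that only make the loss small. Our instances also use integers with polynomially many digits. It would be interesting to know whether the problem remains hard when $b$ and the $r(k)$ are integers bounded by a polynomial in $N$.

\end{document}
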